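# Certified Traversal of Directional Fibers with Polynomial Average Work per Fixed Point in Gaussian Recurrent Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Katz and Reggia locate fixed points of recurrent neural networks by following a curve called a directional fiber, and their main theorem certifies one step along it. We strengthen that theorem with an explicit step that cannot pass a nondegenerate fixed point unnoticed, and we bound the number of such steps. Consider $N$-unit tanh networks with independent centered Gaussian weights of fixed gain $g\ge1$, a suitably randomized direction, and exact arithmetic. Given one seed per component of the fiber, the expected number of steps needed to find all fixed points is $O(N^{7/2})$ times their expected number. Both expectations are conditioned on a bound for the weight norm that fails with probability at most $e^{-N}$. A weaker, smoothed bound holds around arbitrary weights. In general one seed is not enough: for each $N\ge54$ there is a nonempty open set of weights for which every component of every fiber holds an exponentially small fraction of the fixed points.**

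***Index Terms*— Average-case complexity, certified path following, directional fibers, fixed points, Kac–Rice formula, recurrent neural networks.**

## I. Introduction

Fixed points are a standard starting place for explaining what a recurrent neural network (RNN) computes [2]. A network can have exponentially many, so a solver is best judged by its *work complexity*, the effort it spends per fixed point.

Katz and Reggia [1] proposed following a directional fiber, a curve that contains every fixed point. Their Theorem 1 constructs a step for which Newton's method provably stays on the correct branch. It does not bound the number of steps, and it allows a step to cross two fixed points with no sign change to reveal them. The roughly proportional growth of running time and fixed point count reported in [1] is an experimental finding.

This paper gives a step with all the guarantees of [1, Theorem 1] and two more. First, on a regular fiber with nondegenerate fixed points, it detects every fixed point that it passes (Theorem 1). Second, for Gaussian networks with bounded weight norm and a random direction, the mean number of steps over all components is polynomial per mean fixed point (Theorem 2). The second guarantee is our main result. We also answer the principal open question of [1] negatively: there are open sets of networks for which no direction connects more than an exponentially small fraction of the fixed points (Theorem 3).

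Directional fibers are the Newton trajectories of Branin [3] and Smale [4], and the update in [1] is Keller's pseudo-arclength step [5]. Brent [6] showed that Branin's method can fail for general maps. For certified path following, the standard step bounds are condition-weighted lengths of the path [7]–[9], and recent trackers enlarge the steps with higher-order enclosures [10], [11]. These results do not relate the number of steps to the number of solutions. Polynomial average bounds are known for complex polynomial systems [12], [13]. For real fixed point problems, the closest result we know is that of Attias *et al.* [14], whose smoothed bound for finding one approximate fixed point by path following grows as $e^{O(N)}$. We know of no earlier polynomial bound per fixed point for fiber traversal.

The main difficulty is that a fiber also passes through the fixed points of the network under a whole line of external inputs, and these might be far more numerous than the ones we want. Stubenrauch *et al.* [15] and Touboul [16] computed exponential growth rates of mean fixed point counts, but such rates are too coarse for a polynomial comparison. We prove that, in the centered Gaussian model, a Gaussian input multiplies the mean count by at most $32gN$, at every size $N$.

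Several tools are borrowed. Theorem 1 combines the Newton–Kantorovich theorem with the exclusion and monotonicity tests of real root isolation [17]. Averaging a condition number by the coarea formula follows the Shub–Smale approach, as in [12]. The random test vector in Lemma 1 comes from Sankar, Spielman, and Teng [18].

## II. Theoretical Groundwork

### A. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $M$, $M^\dagger$ is its pseudoinverse and $\operatorname{vol}M=\det(MM^T)^{1/2}$. Semicolons in matrices denote vertical concatenation. A *standard Gaussian* vector or matrix has independent $\mathcal N(0,1)$ entries. We write $\mathbb E[X;\mathcal E]$ for $\mathbb E[X1_{\mathcal E}]$. The letter $C$ denotes an absolute constant that may change between occurrences.

### B. Directional Fibers

Let $f:\mathbb R^N\to\mathbb R^N$ have a locally Lipschitz Jacobian $Df$. Its zeros are the *fixed points*, and a fixed point is *nondegenerate* if $Df$ is invertible there. For $c\ne\mathbf 0$ and $x=(v,\alpha)$, put
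$$F(x)=f(v)-\alpha c,\qquad \Gamma^{(c)}=\{x:F(x)=\mathbf 0\}.$$
The fixed points are the points of the fiber $\Gamma^{(c)}$ with $\alpha=0$. The direction $c$ is *regular* if $DF$ has rank $N$ throughout the fiber, which is then a 1-D manifold. If $f$ is smooth and all its fixed points are nondegenerate, almost every $c$ is regular [1, Propositions 1–3].

### C. Certified Update Scheme

Let $c$ be regular, and let $x^{(0)}=(v,\alpha)\in\Gamma^{(c)}$ have unit tangent $z=(\dot v,\dot\alpha)$. As in [1], a step of size $\theta$ solves
$$G(x):=[F(x);\,z^T(x-x^{(0)})]=[\mathbf 0;\theta].\tag{1}$$
Choose $\rho>0$ such that, on the open ball $\mathcal U^*$ of radius $\rho$ about $x^{(0)}$,
$$\|DF(x^{(0)})^\dagger(DF(x)-DF(x'))\|\le\|x-x'\|/\rho.\tag{2}$$
Every small enough $\rho$ qualifies. If $Df$ is globally $L$-Lipschitz, we can take $\rho=\rho(x^{(0)})$, where
$$\rho(x)=\min\{1,\ 1/(L\|DF(x)^\dagger\|)\}.\tag{3}$$
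Our step size is
$$\theta^*=\tfrac18\min\Big\{\rho,\ \max\big\{\rho|\dot\alpha|,\sqrt{\rho|\alpha|}\big\}\Big\}.\tag{4}$$

*Theorem 1:* Let $c$ be regular and let $\rho$ satisfy (2).

(a) For each $\theta\in[0,\rho/8]$, (1) has a unique solution $x^{(\theta)}=(v^{(\theta)},\alpha^{(\theta)})$ in $\mathcal U^*$. Newton's method started at $x^{(0)}$ converges to it, and $\theta\mapsto x^{(\theta)}$ is injective and $C^1$.

(b) Suppose $x^{(0)}$ is not a degenerate fixed point. Then $\theta^*>0$, and the arc $\{x^{(\theta)}:0\le\theta\le\theta^*\}$ contains at most one fixed point. It contains one exactly when $\alpha^{(0)}\alpha^{(\theta^*)}\le0$.

(c) If, in addition, $Df$ is $L$-Lipschitz and $\rho$ is given by (3), then
$$\int_{\rm arc}\frac{1+|\alpha|^{-1/2}}{\rho(x)}\,\|dx\|\ge\frac1{10}.\tag{5}$$

Part (a) is the conclusion of [1, Theorem 1]. Part (b) makes the sign test exact, and part (c) allows the steps to be counted. The proof is in Appendix A.

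## III. Application to Recurrent Neural Networks

### A. Neural Network Model

The model of [1] has $f(v)=\sigma(Wv)-v$, with $\sigma=\tanh$ applied to each coordinate. We work with the preactivations $u=Wv$ and set
$$h(u)=W\sigma(u)-u,\qquad b=Wc,\qquad \Sigma=\operatorname{diag}\sigma'(u).$$
For invertible $W$, the map $(v,\alpha)\mapsto(Wv,\alpha)$ carries $\Gamma^{(c)}$ onto
$$\Gamma=\{(u,\alpha):h(u)=\alpha b\},$$
the fiber of $h$ in direction $b$. If $\|W\|\le K$, then $Dh=W\Sigma-I$ is $K$-Lipschitz. We apply Theorem 1 to $h$, using (3) with $L=K$.

Nondegeneracy for almost every $W$ was conjectured in [1]. It follows from a routine transversality argument (compare [16, Proposition 8]), given in Appendix A.

*Proposition 1:* For almost every $W$, all fixed points are nondegenerate.

### B. Work Complexity

We choose the direction by drawing $b$, independently of $W$, from the standard Gaussian distribution conditioned on
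$$\|b\|\le2\sqrt N,\qquad \min_i|b_i|\ge1/(4N).\tag{6}$$
The two conditions fail with probability at most $1/4$ and $1/5$, so (6) has probability greater than $1/2$.

The stopping rule is a form of [1, Proposition 4]. Suppose $\|W\|\le K$ with $K\ge1$, and let $A=8KN^{3/2}$. At any point of $\Gamma$ with $|\alpha|>A$, we have $|u_i|\ge|\alpha b_i|-K\sqrt N>K$ for all $i$. Thus $\|W\Sigma\|\le K/\cosh^2K<1$, so $Dh$ is invertible and $\dot\alpha\neq0$. A traversal that leaves the slab $|\alpha|\le A$ therefore never returns.

**Algorithm 1** Traversal of One Component

```
1: for each of the two tangent orientations at the seed do
2:     start at the seed
3:     while |α| ≤ A do
4:         take a step of size (4), preserving orientation
5:         record the fixed point on its arc, if there is one
6:         if the arc meets the seed at some θ > 0 then return
7:     end while
8: end for
```

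By Theorem 1(a), the test in line 6 asks whether the seed $x$ lies in $\mathcal U^*$ and has $0<z^T(x-x^{(0)})\le\theta^*$.

For each component of $\Gamma$ that meets the slab, choose one seed in the slab by any measurable rule. Let $S$ be the total number of steps taken from these seeds, in exact arithmetic, and let $Z$ be the number of fixed points. When $b$ is regular and all fixed points are nondegenerate, the traversals find all of them, and $S\ge Z$ by Theorem 1(b).

For random $W$ and an *unconditioned* independent standard Gaussian $b$, define
$$Z_\alpha=\#\{u:h(u)=\alpha b\},\qquad n(\alpha)=\mathbb EZ_\alpha.$$
This is the mean number of fixed points under a random input of strength $|\alpha|$. In particular, $n(0)=\mathbb EZ$.

*Theorem 2:* Let $W=W_0+sR$, where $W_0$ is fixed, $s>0$, and $R$ is standard Gaussian. Let $K\ge\max\{1,s\sqrt N\}$ and $\mathcal E=\{\|W\|\le K\}$. Choose the direction and seeds as above.

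(a) For every $W_0$,
$$\mathbb E[S;\mathcal E]\le CK^4N^{5/2}s^{-2}\sup_\alpha n(\alpha).$$

(b) If $W_0=0$ and $s=g/\sqrt N$ with $g\ge1$, then
$$\mathbb E[S;\mathcal E]\le CK^4N^3\big(\mathbb EZ+\sqrt N\big).$$

(c) There is an absolute constant $C_0$ such that, if also $K\ge C_0g^2$ in (b), then $\mathbb P(\mathcal E)\ge1-e^{-N}$ and
$$\mathbb E[Z\mid\mathcal E]\le\mathbb E[S\mid\mathcal E]\le CK^4N^{7/2}\,\mathbb E[Z\mid\mathcal E].$$

Parts (b) and (c) concern the standard random network of Sompolinsky, Crisanti, and Sommers [19]. They rest on the following comparison.

*Proposition 2:* Let $W=gR/\sqrt N$ with $g\ge1$. Then:

(i) $n(\alpha)\le32gN\,n(0)$ for every $\alpha$;

(ii) $n(\alpha)\le3$ for $|\alpha|\ge2g^2$;

(iii) $\mathbb E[Z;\|W\|>C_0g^2]\le e^{-N}$.

Appendix B proves Proposition 2, and Appendix C proves Theorem 2.

Theorem 2 also constrains individual components. At most $S/t$ fixed points can lie on components that cost more than $t$ steps per fixed point. In the setting of (c), the fixed points on components costing more than $CK^4N^{7/2}/\delta$ steps per fixed point thus make up at most a fraction $\delta$ of $\mathbb E[Z\mid\mathcal E]$.

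### C. Topological Limits of Directional Fibers

Section III-C of [1] raises three possibilities: that some direction always gives a connected fiber, that a few directions together reach most fixed points, or that a random direction reaches a large share of them. Each fails on an open set of networks.

*Theorem 3:* There is an absolute constant $\varepsilon>0$ such that, for every $N\ge54$, the following holds on a nonempty open set of $N\times N$ matrices $W$. All fixed points are nondegenerate, and for every $c\neq\mathbf 0$, each connected component of $\Gamma^{(c)}$ contains at most $e^{-\varepsilon N}Z$ of them.

On these networks, reaching half the fixed points takes at least $e^{\varepsilon N}/2$ traversals, however the directions and seeds are chosen. The proof is in Appendix D.

## IV. Discussion

The certificate of [1] can be made to detect every nondegenerate fixed point it passes, at polynomial average cost per fixed point in Gaussian networks. At the same time, no choice of direction turns a single traversal into a global solver for all networks.

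The results have limits. Theorem 2 compares expectations, so it does not bound $S/Z$ for an individual network. It counts steps in exact arithmetic and does not address rounding. We do not claim that its exponents are optimal. Most importantly, it does not supply the seeds. The origin is always available, and the bounds on $S$ cover that run, but we give no lower bound on the number of fixed points it finds. Theorem 3 does not settle that question for Gaussian weights, since its open set may have very small probability.

## Appendix A: Update Scheme and Nondegeneracy

We use the Newton–Kantorovich theorem in the following form [20]. Suppose $J=DG(x^{(0)})$ is invertible and $J^{-1}DG$ is $(1/\rho)$-Lipschitz on $\mathcal U^*$. If the first Newton step has length $\theta<\rho/2$, then the iterates converge to a solution within distance $\rho(1-\sqrt{1-2\theta/\rho})$ of $x^{(0)}$.

*Proof of Theorem 1:* (a) Here $J^{-1}=[DF(x^{(0)})^\dagger,z]$. So (2) is the required Lipschitz condition, and the first Newton step is $\theta z$. For $\theta\le\rho/8$, the iterates converge to a solution within $\rho/7$ of $x^{(0)}$. On the convex set $\mathcal U^*$ we have $\|J^{-1}DG-I\|<1$, so $G$ is a $C^1$ diffeomorphism onto its image. This gives the remaining claims.

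(b) Along the arc, $\|DG^{-1}J\|\le7/6$ and $dx^{(\theta)}/d\theta=DG^{-1}Jz$. Hence $\|x^{(\theta)}-x^{(0)}\|\le7\theta/6$, and
$$\Big\|\frac{dx^{(\theta)}}{d\theta}-z\Big\|=\|DG^{-1}J(I-J^{-1}DG)z\|\le\frac{2\theta}\rho.$$
Taking the last coordinate and integrating gives
$$\Big|\frac{d\alpha^{(\theta)}}{d\theta}-\dot\alpha\Big|\le\frac{2\theta}\rho,\qquad|\alpha^{(\theta)}-\alpha-\dot\alpha\theta|\le\frac{\theta^2}\rho.\tag{7}$$
If $\alpha=\dot\alpha=0$, then $x^{(0)}$ is a degenerate fixed point. So $\theta^*>0$.

If $\rho|\dot\alpha|\ge\sqrt{\rho|\alpha|}$, then $2\theta^*/\rho\le|\dot\alpha|/4$, and $\alpha^{(\theta)}$ is strictly monotone. Otherwise (7) gives $|\alpha^{(\theta)}-\alpha|\le|\alpha|/8+|\alpha|/64$, and $\alpha^{(\theta)}$ never vanishes. The claim follows in both cases.

(c) The arc has length at least $\theta^*$. The function (3) is 1-Lipschitz, so $\rho(x)\le8\rho/7$ on the arc. If $\theta^*=\rho/8$, the integral is at least $7/64$.

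Otherwise $\rho|\dot\alpha|\le8\theta^*$ and $\rho|\alpha|\le64\theta^{*2}$. By (7),
$$\rho(x^{(\theta)})|\alpha^{(\theta)}|\le\tfrac87(64+8+1)\theta^{*2}\le100\theta^{*2}.$$
Since $\rho(x)\le1$, the integrand is then at least $1/(10\theta^*)$. □

*Proof of Proposition 1:* Zeros of $f$ and $h$ correspond under $u=Wv$ and $v=\sigma(u)$, and $\det(\Sigma W-I)=\det(W\Sigma-I)$. For $u\ne\mathbf 0$, the derivative of $h(u)$ with respect to $W$ is onto. By parametric transversality, for almost every $W$, every zero $u\neq\mathbf 0$ is nondegenerate. The origin is nondegenerate unless $\det(W-I)=0$. □

## Appendix B: Fixed Points Under Random Input

In this appendix $b$ is unconditioned, so $\hat R=[R,-b]$ is a standard Gaussian $N\times(N+1)$ matrix. Put $y=\sigma(u)$ and $w=(sy,\alpha)$. The equation of $\Gamma$ becomes
$$u-W_0y=\hat Rw.\tag{8}$$

We use the following Kac–Rice formula (see [21, Ch. 6]). Let $X(t)=a(t)-\hat Rq(t)$, where $a$ and $q$ are smooth on an open subset of $\mathbb R^N$ or $\mathbb R^{N+1}$, and $q$ never vanishes. Let $p_t$ be the density of $X(t)$ at $\mathbf 0$. For measurable $\psi(\hat R,t)\ge0$,
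$$\mathbb E\int_{X=\mathbf 0}\psi=\int p_t\,\mathbb E[\psi\operatorname{vol}DX(t)\mid X(t)=\mathbf 0]\,dt.\tag{9}$$
The left integral uses counting measure or arc length, respectively. Formula (9) is the coarea formula for the two projections of the manifold $\{(\hat R,t):X(t)=\mathbf 0\}$.

*Lemma 1:* Let $B$ have $d$ independent Gaussian rows with arbitrary means. Suppose each has covariance equal to the orthogonal projector onto one subspace $V$, with $\dim V\ge d$. Then
$$\mathbb E[\|B^\dagger\|_F\operatorname{vol}B]\le\tfrac\pi2\sqrt d\ \mathbb E\operatorname{vol}B.$$

*Proof:* Almost surely $B$ has rank $d$. Fix a unit vector $e\in\mathbb R^d$, rotate the rows so that the first is $e^TB$, and let $B_e$ consist of the others. Cramer's rule gives $\|B^\dagger e\|\operatorname{vol}B=\operatorname{vol}B_e$.

Also, $\operatorname{vol}B$ equals $\operatorname{vol}B_e$ times the distance from $e^TB$ to the row space of $B_e$. Some unit vector in $V$ is orthogonal to that row space. Given $B_e$, the component of $e^TB$ along this vector is normal with variance one, so the mean distance is at least $\sqrt{2/\pi}$. Thus
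$$\mathbb E[\|B^\dagger e\|\operatorname{vol}B]\le\sqrt{\pi/2}\ \mathbb E\operatorname{vol}B.$$
By homogeneity, we may replace $e$ by an independent standard Gaussian vector $\zeta$ at the cost of a factor $\mathbb E\|\zeta\|\le\sqrt d$. Jensen's inequality in a basis of singular vectors gives $\mathbb E_\zeta\|B^\dagger\zeta\|\ge\sqrt{2/\pi}\|B^\dagger\|_F$. □

For an $(N+1)\times N$ matrix $M$, let $\Phi(M)=\mathbb E|\det(I-\hat RM)|$. By orthogonal invariance, this depends only on the singular values $a_1,\dots,a_N$ of $M$, and we also write it as $\Phi(a_1,\dots,a_N)$.

*Lemma 2:* Multiplying one row of $M$ by $t\ge1$ multiplies $\Phi$ by a factor in $[1,t]$. In particular, $\Phi$ is nondecreasing in each $a_i$. Moreover,
$$\Phi(a_1,\dots,a_N)\le(1+3a_1\sqrt N)\,\Phi(0,a_2,\dots,a_N),\tag{10}$$
$$\mathbb E\det(I-\hat RM)^2=\sum_{T\subseteq\{1,\dots,N\}}|T|!\prod_{i\in T}a_i^2.\tag{11}$$

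*Proof:* With row $j$ multiplied by $t\geq 0$, the determinant has the form $d_0+td_1$. Given the other columns of $\hat R$, the term $d_0$ is constant and $d_1$ is linear in column $j$. By symmetry, $\mathbb E|d_0+td_1|=\mathbb E\max\{|d_0|,t|d_1|\}$. This proves the first claims.

For (10), by continuity assume all $a_i>0$. Let $Y=\operatorname{diag}(a_2^{-1},\dots,a_N^{-1})-R'$, where $R'$ is $R$ without its first row and column. The Schur complement formula gives
$$\det(I-R\operatorname{diag}a)=a_2\cdots a_N\det Y\cdot(1-a_1R_{11}-a_1p^TY^{-1}q),$$
where $p$ and $q$ are independent standard Gaussian vectors. Given $Y$, the last factor has mean absolute value at most $1+a_1+a_1\|Y^{-1}\|_F$. Now apply Lemma 1 to $Y$.

For (11), a special case of [16, Theorem 6], expand the determinant in principal minors of $R$. Distinct minors are orthogonal, and a minor of order $j$ has second moment $j!$. □

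*Proof of Proposition 2:* Since $n$ is even, take $\alpha>0$. Here $W_0=0$ and $s=g/\sqrt N$.

*Step 1: Change of variables.* Put $r=\|w\|$, $\xi=u/r$, and $\phi=w/r$. Given any $\xi\in\mathbb R^N$, the value of $r$ is determined by
$$s^2\|\sigma(r\xi)/r\|^2+\alpha^2/r^2=1.$$
The left side decreases from $\infty$ to $0$, with negative derivative in $r$. So $u\mapsto\xi$ is a diffeomorphism of $\mathbb R^N$. For fixed $\xi$, the solution $r$ increases with $\alpha$.

Equation (8) now reads $\xi=\hat R\phi(\xi)$. Because $\|\phi\|=1$, the vector $\hat R\phi$ is standard Gaussian and independent of $\hat RD\phi$. Define
$$M=[s\Sigma;\mathbf 0^T],\qquad k=(s(y-\Sigma u),\alpha),\qquad\Pi=I-\frac{kw^T}{k^Tw}.$$
Differentiation gives $d\phi=M\,d\xi-k\,dr/r^2$. Since $w^Td\phi=0$, it follows that $D\phi=\Pi M$. By (9),
$$n(\alpha)=\mathbb E_\xi\,\Phi(\Pi M),\tag{12}$$
with $\xi$ standard Gaussian.

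The projection $\Pi$ has singular values $\|\Pi\|=\|k\|\|w\|/k^Tw$, then $1$ repeated $N-1$ times, and $0$. Its singular value decomposition and Lemma 2 give $\Phi(\Pi M)\le\|\Pi\|\Phi(M)$.

Also, $\Pi M-M$ has rank at most one, so the $j$th singular value of $\Pi M$ is at least the $(j+1)$th of $M$. Since $\|M\|\le s$, (10) yields
$$\Phi(M)/(4g)\le\Phi(\Pi M)\le\|\Pi\|\,\Phi(M).\tag{13}$$

*Step 2: Averaging $\|\Pi\|$.* We show that every measurable $\Psi(\xi)\ge0$ that is nonincreasing along rays from the origin satisfies
$$\mathbb E_\xi[\|\Pi\|\Psi]\le8N\,\mathbb E_\xi\Psi.\tag{14}$$

Let $k'$ and $w'$ be the first $N$ coordinates of $k$ and $w$. The function $\sigma(t)-t\sigma'(t)$ is odd and increasing. For $t\geq0$ it lies between $\frac23\sigma(t)^3$ and $\sigma(t)$. The lower bound follows from the series
$$y_i-(1-y_i^2)\operatorname{artanh}y_i=\sum_{j\ge1}\frac{2y_i^{2j+1}}{4j^2-1}.$$
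Thus $k'$ and $w'$ have the same signs and take their largest absolute values at the same index. Consequently
$$\|k'\|\le\|w'\|,\qquad\|k'\|\|w'\|\le Nk'^Tw',\qquad k'^Tw'\ge\frac{2s^2\|y\|^4}{3N}.$$
Using $\|k\|\|w\|\le(\|k'\|+\alpha)(\|w'\|+\alpha)$, we obtain
$$\|\Pi\|\le N+\Delta,\qquad\Delta=\frac{2\alpha\|w'\|}{\alpha^2+k'^Tw'}.$$

Concavity of $\sigma$ on $[0,\infty)$ gives $\|y\|\ge\frac34\min\{1,\|u\|\}$. If $\|u\|\ge1$, then $\Delta\le\|w'\|/\sqrt{k'^Tw'}\le2\sqrt N$, so $\|\Pi\|\le3N$.

For the region $\|u\|\le1$, fix a ray and write $\lambda=\|u\|$ and $t=\|\xi\|$. Differentiating $t=\lambda/r$ gives $dt/t=(k^Tw/r^2)\,d\lambda/\lambda$. Hence $\lambda$ increases with $t$, and
$$\int_{\lambda\le1}\Delta\,\frac{dt}t=\int_0^1\frac{2\alpha\|w'\|}{\alpha^2+\|w'\|^2}\frac{d\lambda}\lambda\le\int_0^\infty\frac{2\alpha s\,d\lambda}{\alpha^2+\frac9{16}s^2\lambda^2}<5.$$
Let $H(t)=\Psi\,t^{N-1}e^{-t^2/2}$ on the ray. Since $H(t)/t^{N-1}$ is nonincreasing, $tH(t)\le N\int_0^\infty H$. Thus $\int_{\lambda\le1}\Delta H\,dt\le5N\int_0^\infty H$. Averaging over rays proves (14).

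*Step 3: Proof of (i).* Let $Q(\alpha)=\mathbb E_\xi\Phi(M)$. The singular values of $M$ are $s\sigma'(u_i)$. They do not increase along rays, or when $\alpha$ increases with $\xi$ fixed. So (14) applies to $\Psi=\Phi(M)$, and $Q$ is nonincreasing. For $0<\tau\le\alpha$, (12)–(14) give
$$n(\alpha)\le8NQ(\alpha)\le8NQ(\tau)\le32gN\,n(\tau).$$

The map $h$ is proper and almost surely has only nondegenerate zeros, so $Z_\tau\to Z$ almost surely as $\tau\to0$. For each $\tau>0$, Sard's theorem shows that the solutions of $h(u)=\tau b$ are almost surely nondegenerate. Khovanskii's theorem [22] bounds the number of nondegenerate solutions of $N$ equations affine in $u$ and $\tanh u$ by a function of $N$ alone. Dominated convergence gives $n(\tau)\to n(0)$.

*Step 4: Proof of (ii).* If $\alpha\ge2g^2$, then $\|\Pi\|\le\|w\|^2/\alpha^2\le2$. Since $r\ge\alpha$, we have $\sigma'(u_i)\le\sigma'(\alpha\xi_i)$. These upper bounds are independent, and $\mathbb E\sigma'(\alpha\xi_i)^2\le1/\alpha$ because $\int\sigma'^2\le2$. By monotonicity of $\Phi$ and (11),
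$$Q(\alpha)^2\le\sum_{j=0}^Nj!\binom Nj\Big(\frac{s^2}\alpha\Big)^j\le\sum_{j\ge0}\Big(\frac{g^2}\alpha\Big)^j\le2.$$
Hence $n(\alpha)\le2\sqrt2<3$.

*Step 5: Proof of (iii).* Let $T=C_0g\sqrt N/2$, with $C_0\ge6$. The event in (iii) implies $\|\hat R\|>2T$. Given $\hat R\phi=\xi$, we may write $\hat R=\xi\phi^T+\tilde R(I-\phi\phi^T)$ with $\tilde R$ standard Gaussian. Then $\|\hat R\|\le\|\xi\|+\|\tilde R\|$ and $\hat RD\phi=\tilde R\Pi M$.

One singular value of $\Pi M$ is at most $s\|\Pi\|$, and the others are at most $s$. By (11), $\det(I-\tilde R\Pi M)$ has second moment at most $\|\Pi\|^2(N+1)g^{2N}$. Formula (9) and the Cauchy–Schwarz inequality give
$$\mathbb E[Z_\alpha;\|\hat R\|>2T]\le\sqrt{N+1}\,g^N\,\mathbb E_\xi\Big[\|\Pi\|\big(1_{\|\xi\|>T}+\mathbb P(\|\tilde R\|>T)^{1/2}\big)\Big].$$

If $\|u\|\le1$, then $\|\xi\|\le4/(3s)<T$. So $\|\Pi\|\le3N$ wherever $\|\xi\|>T$. Also $\mathbb E_\xi\|\Pi\|\le8N$, by (14). A standard Gaussian $m\times m'$ matrix has norm above $\sqrt m+\sqrt{m'}+t$ with probability at most $e^{-t^2/2}$ [23]. The right side is therefore at most
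$$11N\sqrt{N+1}\,g^Ne^{-(T-3\sqrt N)^2/4}.$$
For a large enough absolute $C_0$, this is at most $e^{-N}$ for all $N\geq1$ and $g\ge1$. Let $\alpha\to0$ and apply Fatou's lemma. □

## Appendix C: Expected Number of Steps

*Proof of Theorem 2:* By Proposition 1 and Section II-B, almost surely all fixed points are nondegenerate and $b$ is regular. Let
$$\omega(\alpha)=(1+|\alpha|^{-1/2})\,e^{-\alpha^2/(2A^2)}.$$

*Step 1: From steps to length.* Assume $\mathcal E$ and (6). Every arc lies in $|\alpha|\le2A$. Apart from endpoints, the arcs cover each point at most twice. By (5),
$$S\le C\int_\Gamma\frac{\omega(\alpha)}{\rho(x)}\,\|dx\|.\tag{15}$$
This also bounds every finite initial portion of the traversals, so they terminate whenever the integral is finite.

Write (8) as $u-W_0y-\hat Rw=\mathbf 0$, and let $B$ be its Jacobian with respect to $w$. Corresponding displacements $dx=(du,d\alpha)$ and $dw$ satisfy
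$$B\,dw=-DF\,dx,\qquad du=B\,dw+[W/s,-b]\,dw.$$
Since $K/s\ge\sqrt N$, this gives $\|dx\|\le\|B\,dw\|+(4K/s)\|dw\|$. Along $\Gamma$, therefore, $\|dx\|\le(4K/s)\|dw\|$. Taking $dw=B^\dagger e$ for arbitrary $e$ also gives
$$\|DF^\dagger\|\le1+(4K/s)\|B^\dagger\|.$$
Substituting in (15),
$$S\le\frac{CK^2}s\int_\Gamma\omega(\alpha)\Big(1+\frac Ks\|B^\dagger\|\Big)\|dw\|.$$

Take expectations. On the right, drop the restriction to $\mathcal E$, and drop the conditioning on (6) at the cost of a factor of two. Given (8) at a fixed $w\ne\mathbf 0$, the rows of $B$ are independent Gaussians whose covariance is the projector onto $w^\perp$. Applying Lemma 1 inside (9) yields
$$\mathbb E[S;\mathcal E]\le\frac{CK^3\sqrt N}{s^2}\ \mathbb E\int_\Gamma\omega(\alpha)\|dw\|.\tag{16}$$
On the right of (16), and throughout Steps 2 and 3, $b$ is unconditioned.

*Step 2: From length to variation in $\alpha$.* We first record a scalar estimate. Let $X$ be normal with standard deviation $\tau$, and let $q(X)=1+|a_0+a_1X|^{-1/2}$. For every real $d$,
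$$\tau\,\mathbb Eq(X)\le C\,\mathbb E[q(X)|X-d|].\tag{17}$$
To see this, standardize $X$. It suffices to treat the weights $1$ and $|X-a|^{-1/2}$ separately. The latter has mean at most $C(1+|a|)^{-1/2}$ and is at least $(1+|a|)^{-1/2}$ on $[-1,1]$. Both cases then follow from $\mathbb E[|X-d|;|X|\le1]\ge\mathbb E[|X|;|X|\le1]>0$.

Now let $P$ project onto $b^\perp$, and condition on $b$ and $PR$. This fixes the curve $\{u:Ph(u)=\mathbf 0\}$, which is the projection of $\Gamma$. The vector $\zeta=R^Tb/\|b\|$ is still standard Gaussian. Along the curve,
$$\alpha=\alpha_0(u)+s\,\zeta^Ty/\|b\|,$$
where $\alpha_0$ is a fixed function.

Fix a point of the curve, and let dots denote derivatives with respect to its arc length. Let $X$ be the component of $\zeta$ along $\dot y$, and condition on the other components. Then, for constants $a_0$, $a_1$, and $d$,
$$\alpha=a_0+a_1X,\qquad\dot\alpha=\frac{s\|\dot y\|}{\|b\|}(X-d),\qquad|a_1|\le\frac{s\sqrt N}{\|b\|}\le\frac A{\|b\|}.$$
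The density of $X$ times $e^{-\alpha^2/(2A^2)}$ is proportional to a normal density with standard deviation
$$\tau=(1+a_1^2/A^2)^{-1/2}\ge\frac{\|b\|}{1+\|b\|}.$$
By (17),
$$s\|\dot y\|\,\mathbb E_\zeta\omega(\alpha)\le C(1+\|b\|)\,\mathbb E_\zeta[\omega(\alpha)|\dot\alpha|].$$
Integrate along the curve and use $\|dw\|\le s\|dy\|+|d\alpha|$. The area formula then gives
$$\mathbb E\int_\Gamma\omega\,\|dw\|\le C\int_{\mathbb R}\omega(\alpha)\,\mathbb E[(1+\|b\|)Z_\alpha]\,d\alpha.\tag{18}$$

*Step 3: From variation to fixed point counts.* Let $\lambda=\sqrt{1+1/N}$. We have $te^{-t^2/(2N+2)}\le\sqrt{(N+1)/e}$ and $\lambda^N\le\sqrt e$. So $\|b\|$ times the standard Gaussian density is at most $\sqrt{N+1}$ times the $\mathcal N(\mathbf 0,\lambda^2I)$ density. Hence
$$\mathbb E[\|b\|Z_\alpha]\le\sqrt{N+1}\,n(\lambda\alpha).$$
Since $\omega$ decreases with $|\alpha|$, (16) and (18) imply
$$\mathbb E[S;\mathcal E]\le\frac{CK^3N}{s^2}\int_{\mathbb R}\omega(\alpha/2)\,n(\alpha)\,d\alpha.\tag{19}$$

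*Step 4: Conclusion.* Part (a) follows from $\int\omega(\alpha/2)\,d\alpha\le CA$.

For (b), split the integral in (19) at $|\alpha|=2g^2$. By Proposition 2(i) and (ii), it is at most $C(g^3N\,\mathbb EZ+KN^{3/2})$. Now use $s^2=g^2/N$ and $1\le g\le K$.

For (c), the origin is always fixed, so $Z\ge1$. Proposition 2(iii) gives $\mathbb P(\mathcal E^c)\le\mathbb E[Z;\mathcal E^c]\le e^{-N}$, and hence $1\le\mathbb EZ\le2\,\mathbb E[Z;\mathcal E]$. Substitute this in (b) and divide by $\mathbb P(\mathcal E)$. The lower bound is $S\ge Z$. □

## Appendix D: Networks With No Connected Fiber

*Proof of Theorem 3:* On the open cube $(-1,1)^N$, define $E_W(y)=\operatorname{artanh}y-Wy$. Its zeros are the fixed points, with the same notion of nondegeneracy. The continuous map $(v,\alpha)\mapsto y=\sigma(Wv)$ sends $\Gamma^{(c)}$ into $\{y:E_W(y)\in\mathbb Rb\}$, where $b=Wc$. At fixed points, $y=v$.

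We first build a 54-unit network in which every direction isolates some nonzero fixed point. We then perturb it and take many copies.

*Step 1: The block.* Let $\ell_1=(1,0)$, $\ell_2=(0,1)$, and $\ell_3=(-1,-1)$. Give each unit $i$ a class $k(i)\in\{0,1,2\}$ and a label $\ell(i)\in\{\ell_1,\ell_2,\ell_3\}$, with six units in each of the nine resulting groups. The labels in each class sum to zero. Define
$$m=(m_1,m_2)=\sum_i\ell(i)y_i,\qquad m_0=0,\qquad(W_\gamma y)_i=2y_i+\gamma m_{k(i)}.$$

The odd function $\mu(t)=\operatorname{artanh}t-2t$ has three zeros, $0$ and $\pm a$. It satisfies $\mu'(0)=-1$, $\mu'(a)>0$, and $\mu''(a)>0$. For $\epsilon\in\{0,\pm1\}$, its local inverse near $\epsilon a$ therefore has the expansion
$$t\mapsto\epsilon a+\chi_\epsilon t-\kappa\epsilon t^2+O(t^3),\tag{20}$$
where $\chi_0=-1$, $\chi_{\pm1}=\chi>0$, and $\kappa>0$. Put $\gamma_0=-1/(1+\chi)$.

Call a set $O$ of units *admissible* if:

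- it has at most two units in each group;
- its labels in class $k$ sum to $\ell_k$, for $k=1,2$;
- its labels in class $0$ sum to a vector with both coordinates odd.

Given $O$, set $\chi(i)=-1$ on $O$ and $\chi(i)=\chi$ elsewhere. Admissibility gives the identity
$$\gamma_0\sum_i\chi(i)\ell(i)m_{k(i)}=m\qquad\text{for all }m\in\mathbb R^2.\tag{21}$$

*Step 2: Choosing $O$.* Fix a unit vector $b\in\mathbb R^{54}$. We claim that $\beta=\sum_i\chi(i)\ell(i)b_i$ is nonzero for some admissible $O$. Suppose not.

Call $O$ *basic* if it consists of one unit from each of the groups $(1,\ell_1)$, $(2,\ell_2)$, and $(0,\ell_3)$. Basic sets are admissible. Adding a disjoint set $T$ changes $\beta$ by $-(1+\chi)\sum_{i\in T}\ell(i)b_i$.

Any three units of one class with distinct labels can be added to a basic set that avoids them, and the result is admissible. This forces their three values of $b_i$ to be equal. So $b$ takes a constant value $b^{(k)}$ on each class $k$. Adding two units of group $(0,\ell_1)$ instead forces $b^{(0)}=0$. A basic set then has
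$$\beta=-(1+\chi)(b^{(1)}\ell_1+b^{(2)}\ell_2).$$
Thus $b=\mathbf 0$, a contradiction.

*Step 3: Choosing a fixed point.* Fix an admissible $O$ with $\beta\ne\mathbf 0$, and a nonzero $\nu\in\mathbb R^2$ orthogonal to $\beta$. Choose $e_j\in\{\pm1\}$ with $e_j\nu_j=|\nu_j|$, and put
$$P_1=(e_1,2e_2),\qquad P_2=(2e_1,e_2),\qquad P_0=-P_1-P_2.$$
Then $\nu^TP_1>0$ and $\nu^TP_2>0$.

Set $\epsilon_i=0$ on $O$. We can choose $\epsilon_i=\pm1$ off $O$ so that $\sum_{k(i)=k}\epsilon_i\ell(i)=P_k$ for each $k$. Indeed, suppose $O$ has $o_j$ units in group $(k,\ell_j)$. The sum $S_j$ of the signs in that group can be any integer with $|S_j|\le4$ and $S_j\equiv o_j\pmod2$. Take $S_3\in\{0,1\}$ of the required parity, and take $(S_1,S_2)=P_k+(S_3,S_3)$. Admissibility gives $S_1$ and $S_2$ the required parities.

The nonzero point $p=a\epsilon$ has $m(p)=\mathbf 0$, so it is fixed for every $W_\gamma$. It is nondegenerate when $\gamma\ne\gamma_0$. To see this, note that a kernel vector $d$ satisfies $d_i=\gamma\chi(i)m_{k(i)}(d)$. By (21), $m(d)=(\gamma/\gamma_0)m(d)$, so $d=\mathbf 0$.

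*Step 4: Isolation.* We claim that $p$ is isolated in $\{y:E_{W_{\gamma_0}}(y)\in\mathbb Rb\}$. Suppose $y$ is near $p$ and $E_{W_{\gamma_0}}(y)=\alpha b$. Then $\alpha$ and $m$ are small, and $\mu(y_i)=t_i$, where $t_i=\gamma_0m_{k(i)}+\alpha b_i$.

Expand $y_i$ by (20), multiply by $\ell(i)$, and sum. By (21), the terms linear in $m$ cancel, leaving
$$\alpha\beta=\kappa\sum_i\epsilon_i\ell(i)t_i^2+O(\|t\|^3).$$
Since $\beta\neq\mathbf 0$, this forces $\alpha=O(\|m\|^2)$. Taking the inner product with $\nu$ now gives
$$(\nu^TP_1)m_1^2+(\nu^TP_2)m_2^2=O(\|m\|^3).$$
The left side is positive definite. For $y$ close enough to $p$, it follows that $m=\mathbf 0$, then $\alpha=0$, and finally $y=p$.

*Step 5: Uniform barriers.* For each unit vector $b$, Step 4 gives a closed ball about its point $p$ that lies in the open cube and excludes the origin. On the boundary of this ball, $E_{W_{\gamma_0}}$ has positive distance from the line $\mathbb Rb$. This persists for nearby $b$. By compactness of the unit sphere, there are finitely many such balls and an $\eta>0$ such that, for every unit $b$, the distance is at least $3\eta$ on the boundary of one of them. Discard any ball that serves no $b$.

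Take $\gamma\ne\gamma_0$ close to $\gamma_0$. The centers of the balls are now nondegenerate fixed points, so they persist under small perturbations. By Proposition 1, we can choose $V$ near $W_\gamma$ so that:

- all its fixed points are nondegenerate;
- each ball contains one in its interior;
- the distances above are at least $2\eta$ for $E_V$.

Let $Z_V\ge2$ be the number of fixed points of $V$, which is finite. None lies on the boundary of a ball.

*Step 6: Many copies.* Let $q=\lfloor N/54\rfloor$. Let $\bar W$ be block diagonal with $q$ copies of $V$, padded with zeros to size $N$. It has $Z_V^q$ fixed points, all nondegenerate.

Take a small open neighborhood of $\bar W$ on which $\sqrt N\|W-\bar W\|<\eta$. Shrink it so that every $W$ in it has exactly $Z_V^q$ fixed points, all nondegenerate, whose blocks lie on the same sides of all the balls as before.

Fix such a $W$ and any $c$. For each block $j$, choose a line through the origin that contains the $j$th block of $Wc$, and take the ball for that line. At every point of the fiber, the $j$th block $y^j$ of $y$ has $E_V(y^j)$ within $\eta$ of the line. So $y^j$ never meets the boundary of the ball.

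On a connected component, $y^j$ thus stays inside the ball or stays outside. The first case excludes the origin of that block. The second excludes the fixed point inside the ball. The component therefore contains at most $(Z_V-1)^q$ fixed points. Since $q\ge N/108$, the theorem holds with $\varepsilon=1/(108Z_V)$. □

## References

[1] G. E. Katz and J. A. Reggia, "Using directional fibers to locate fixed points of recurrent neural networks," *IEEE Trans. Neural Netw. Learn. Syst.*, doi: 10.1109/TNNLS.2017.2733544.

[2] D. Sussillo and O. Barak, "Opening the black box: Low-dimensional dynamics in high-dimensional recurrent neural networks," *Neural Comput.*, vol. 25, 2013.

[3] F. H. Branin, "Widely convergent method for finding multiple solutions of simultaneous nonlinear equations," *IBM J. Res. Develop.*, vol. 16, 1972.

[4] S. Smale, "A convergent process of price adjustment and global Newton methods," *J. Math. Econ.*, vol. 3, 1976.

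[5] H. B. Keller, "Numerical solution of bifurcation and nonlinear eigenvalue problems," in *Applications of Bifurcation Theory*. Academic Press, 1977.

[6] R. P. Brent, "On the Davidenko–Branin method for solving simultaneous nonlinear equations," *IBM J. Res. Develop.*, vol. 16, 1972.

[7] M. Shub, "Complexity of Bezout's theorem VI: Geodesics in the condition (number) metric," *Found. Comput. Math.*, vol. 9, 2009.

[8] C. Beltrán and A. Leykin, "Robust certified numerical homotopy tracking," arXiv:1105.5992.

[9] K. Lee, "A priori bounds for certified Krawczyk homotopy tracking," arXiv:2512.01355.

[10] A. Guillemot and P. Lairez, "Validated numerics for algebraic path tracking," arXiv:2401.17973.

[11] K. Lee, "A posteriori certification of homotopy paths," arXiv:2612.45168.

[12] P. Bürgisser and F. Cucker, "On a problem posed by Steve Smale," *Ann. Math.*, vol. 174, 2011.

[13] P. Lairez, "Rigid continuation paths I. Quasilinear average complexity for solving polynomial systems," arXiv:1711.03420.

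[14] I. Attias, Y. Dagan, C. Daskalakis, R. Yao, and M. Zampetakis, "Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method," arXiv:2501.10884.

[15] J. Stubenrauch, C. Keup, A. C. Kurth, M. Helias, and A. van Meegen, "The distribution of unstable fixed points in chaotic neural networks," arXiv:2210.07877.

[16] J. Touboul, "On the number of equilibria of random recurrent neural networks," arXiv:2612.43803.

[17] M. Burr and F. Krahmer, "SqFreeEVAL: An (almost) optimal real-root isolation algorithm," *J. Symbolic Comput.*, vol. 47, 2012.

[18] A. Sankar, D. A. Spielman, and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 28, 2006.

[19] H. Sompolinsky, A. Crisanti, and H. J. Sommers, "Chaos in random neural networks," *Phys. Rev. Lett.*, vol. 61, 1988.

[20] P. Deuflhard and G. Heindl, "Affine invariant convergence theorems for Newton's method and extensions to related methods," *SIAM J. Numer. Anal.*, vol. 16, 1979.

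[21] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[22] A. G. Khovanskii, *Fewnomials*. American Mathematical Society, 1991.

[23] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.
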